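# Simultaneous Perception-Action Design via Convex Programs over Action Windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that pays for the information it senses must design its sensor together with its controller. For linear-Gaussian systems this design is a semidefinite program. For finite-state systems, existing methods are nonconvex, grid the belief simplex, or enumerate histories over the whole planning horizon. We show that none of this is necessary when the dynamics mix. Although the optimal sensor depends on the belief, we prove that the optimal posterior is determined, up to an exponentially small error, by the agent's last few *actions*. This leads to a convex program indexed by windows of $\ell$ actions, which returns a lower bound and a strategy. Both are within $O((\gamma\eta)^\ell)$ of optimal, where $\gamma\le1$ is the discount factor and $\eta$ is the relative-entropy contraction coefficient of the dynamics. The rate of the lower bound is sharp. For a fixed number of actions and fixed $\eta<1$, we obtain a fully polynomial approximation scheme and invariant finite belief sets of polynomial size, uniformly in the discount factor. Under the exponential time hypothesis, the exponent of the running time is optimal up to a constant factor.

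*Key words:* Perception and sensing; Directed information; Convex optimization; Filter stability.

## 1 Introduction

Sensing consumes energy and computation, and an agent should spend them only where they improve its decisions. Hibbard, Tanaka and Topcu (2021) model this trade-off as simultaneous perception-action design (SPADE). The agent controls a finite Markov decision process, chooses its own observation kernel, and pays for the directed information from states to observations. The same optimization appears in dynamic rational inattention (Steiner et al., 2017). For uncontrolled dynamics it defines the nonanticipative rate-distortion function (Gorbunov and Pinsker, 1973). Atay et al. (2026) show that it governs the bit rate needed to control a general nonlinear system.

In the linear-quadratic-Gaussian case, the problem reduces to a semidefinite program (Tanaka et al., 2018). A comparable finite-state method has been missing. Shafieepoorfard et al. (2016) treat memoryless controllers. Tanaka et al. (2022) allow a window of past actions, but their program is nonconvex. He et al. (2024) use dynamic programming over a continuous information state. Hibbard et al. restrict the sensor so that posteriors stay in an *invariant finite belief set* (IFBS), which turns each Bellman update into a linear program. A grid for this set is exponentially large in the number of states. They ask for a better construction, and they also ask when the value function is uniformly continuous.

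Two standard devices avoid a grid. One can truncate the horizon and optimize over all action histories. With $k$ actions and accuracy $\epsilon$, this needs about $\epsilon^{-\log k/\log(1/\gamma)}$ histories, and the exponent diverges as $\gamma\to1$. Alternatively, one can restart the strategy every $\ell$ steps, as Wood et al. (2017) do for zero-delay codes. The error bound is then of order $1/\ell$, so the number of histories is exponential in $1/\epsilon$.

When the sensor is fixed, mixing gives much better results. The Bayes filter forgets its prior (Boyen and Koller, 1998), and short windows of observations suffice (Kara and Yüksel, 2022). This argument compares two filters that use the same kernels. It does not apply to SPADE, where two agents with different priors choose different sensors. An old observation could influence every later belief through that choice.

We first show that optimality rules this out. The Bregman divergence of a convex form of the value function contracts along optimal trajectories, at the rate at which the dynamics contract relative entropy (Theorem 1). We then introduce a convex program over windows of actions and prove that it converges geometrically (Theorem 2). The window length required is bounded independently of the number of states. From its solution we construct an IFBS of polynomial size (Theorem 3). Finally, we give lower bounds on the error of the program and on the running time of any algorithm (Section 6). To our knowledge, these are the first geometric rates for this problem that persist as $\gamma\to1$.

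Several ingredients are known. Steiner et al. (2017) show that actions can serve as signals, and Miao and Xing (2024) develop the convex posterior formulation behind Lemma 1. Our two bounds are analogous to Birch's (1962) bounds on hidden Markov entropy and to the graph-based bounds on feedback capacity of Sabag et al. (2017, 2020). Using lost value as a Lyapunov function is an idea from turnpike theory (McKenzie, 1976). The new steps are the contraction inequality of Lemma 2 and its application to the relaxed program.

## 2 Notation

Logarithms are natural. We write $\Delta(S)$ for the probability simplex on $S$, $H$ for entropy, $D$ for relative entropy, and $\|\cdot\|_{\rm TV}$ for half the $\ell_1$ norm. The relation $p\ll r$ means $\operatorname{supp}p\subseteq\operatorname{supp}r$.

For $x\in\mathbb R_+^S$, let $|x|=\sum_sx(s)$. We extend every function $f$ on $\Delta(S)$ homogeneously, by $f(x)=|x|f(x/|x|)$ and $f(0)=0$. Divergences are extended in their first argument. The extension of a convex function is subadditive.

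## 3 Simultaneous Perception-Action Design

### 3.1 Perception Model

The state set $S$ has $n\ge2$ elements and the action set $A$ has $k\ge2$ elements. The transition probabilities are $T(s'|a,s)$, and the costs satisfy $0\le C(s,a)\le\bar C$. We write $C_a=C(\cdot,a)$ and $(T_ap)(s')=\sum_sT(s'|a,s)p(s)$. The initial state has law $b_1$.

A *strategy* draws an observation $z_t$ from a kernel $\mathcal P_t(z_t|s_t,z_{1:t-1})$ with finite output alphabet. It then selects $a_t$ as a function of $z_{1:t}$. The prior $b_t$ and the posterior $\hat b_t$ are the laws of $s_t$ given $z_{1:t-1}$ and $z_{1:t}$, respectively. Thus $b_{t+1}=T_{a_t}\hat b_t$.

For $\beta>0$ and $0<\gamma<1$, the cost per step is
$$
J=(1-\gamma)\sum_{t\ge1}\gamma^{t-1}\big[\beta I(s_t;z_t|z_{1:t-1})+\mathbb E\,C(s_t,a_t)\big].\tag{1}
$$
This is the objective of Hibbard et al., multiplied by $1-\gamma$. For $\gamma=1$, we let $J$ be the upper limit of the time averages of the bracket. The infimum of $J$ is denoted by $J^*$.

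### 3.2 A Mixing Coefficient

Fix $\eta\in(0,1]$ such that
$$
D(T_ap\|T_ap')\le\eta D(p\|p')\qquad\text{for all }a,p,p'.\tag{2}
$$
By the theorem of Cohen et al. (1993), (2) holds whenever $\eta$ is at least the Dobrushin coefficient
$$
\rho=\max_{a,s,s'}\|T(\cdot|a,s)-T(\cdot|a,s')\|_{\rm TV}.
$$
If $\rho=1$, two states have disjoint successor sets under some action, which forces $\eta=1$. Hence some $\eta<1$ is available exactly when any two states have a common successor under each action.

**Assumption 1.** $\lambda\triangleq\gamma\eta<1$.

This assumption is automatic when $\gamma<1$, and it implies $\gamma\rho<1$. Proposition 1 below treats sparse dynamics with $\rho=1$.

### 3.3 The Value Function

A *splitting* of a prior $b$ is a finite family $(q_j,p_j,a_j)$ of positive probabilities, posteriors and actions such that $\sum_jq_jp_j=b$. Each step of a strategy is a splitting of $b_t$, and every splitting can be implemented by a kernel. The Bellman equation is
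$$
V(b)+g=\min\sum_jq_j\big[\beta D(p_j\|b)+C_{a_j}^\top p_j+\gamma V(T_{a_j}p_j)\big],\tag{3}
$$
where the minimum is over splittings of $b$. The constant $g$ is zero if $\gamma<1$. Define
$$
W=V-\beta H,\qquad \varphi_a(p)=C_a^\top p+\beta\big[\gamma H(T_ap)-H(p)\big],
$$
$$
Q_a(p)=\varphi_a(p)+\gamma W(T_ap)-g .
$$
Then (3) reads $W(b)=\min\sum_jq_jQ_{a_j}(p_j)$. The *regret* of a splitting is
$$
R=\sum_jq_jQ_{a_j}(p_j)-W(b)\ge0 .
$$
Each $\varphi_a$ is convex. Indeed, $-H$ is convex, and
$$
H(T_ap)-H(p)=\sum_{s,s'}T(s'|a,s)\,p(s)\log\frac{p(s)}{(T_ap)(s')}\tag{4}
$$
is a sum of convex functions of $p$.

**Lemma 1.** *Equation (3) has a solution, with the minimum attained, such that $J^*=(1-\gamma)V(b_1)+g$ and the following hold.*

*(a) $V$ is concave, and $|V(b)-V(b')|\le\bar C\|b-b'\|_{\rm TV}/(1-\gamma\rho)$.*

*(b) $W$ is convex. At every $r\in\Delta(S)$ it is differentiable along the face $\Delta(\operatorname{supp}r)$. For $b\ll r$, the divergence*
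$$
B(b\|r)\triangleq W(b)-W(r)-\nabla W(r)^\top(b-r)
$$
*satisfies $0\le B(b\|r)\le\beta D(b\|r)$.*

**Proof:** See Appendix A. □

In particular, the uniform continuity assumed by Hibbard et al. holds for every discounted instance. In all proofs we take $\beta=1$. The general case follows by dividing the costs by $\beta$.

## 4 Forgetting under Optimal Perception

We define a filter that reads only actions. For a belief $r$ and an action $a$, choose
$$
F_a(r)\in\operatorname*{argmin}_{p\in\Delta(\operatorname{supp}r)}\big\{Q_a(p)-\nabla W(r)^\top p\big\}.\tag{5}
$$
This assigns a posterior to every action, including those that an optimal agent would never take at $r$. The function $Q_a+\beta H$ is Lipschitz, whereas $H$ has infinite slope at the boundary of the face. Therefore $F_a(r)$ has the same support as $r$.

Given a starting belief $r(\emptyset)$, define *reference posteriors* and *reference priors* along words $w\in A^*$ by
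$$
\hat r(wa)=F_a(r(w)),\qquad r(wa)=T_a\hat r(wa).
$$

**Lemma 2.** *Let $b\ll r$, and let $(q_j,p_j,a_j)$ be a splitting of $b$ with regret $R$. Put $p_j'=F_{a_j}(r)$. Then $p_j\ll p_j'$, and*
$$
\sum_jq_jB(T_{a_j}p_j\|T_{a_j}p'_j)\le\eta\,\big[B(b\|r)+R\big],\tag{6}
$$
$$
\beta(1-\lambda)\sum_jq_jD(p_j\|p'_j)\le B(b\|r)+R.\tag{7}
$$

**Proof:** Fix $j$ and drop the index. We have $p\ll b\ll r$, so $p\ll p'$ and $T_ap\ll T_ap'$. Write
$$
d=D(T_ap\|T_ap'),\qquad B^+=B(T_ap\|T_ap').
$$
By Lemma 1(b), $Q_a$ is differentiable at $p'$ along $\Delta(\operatorname{supp}r)$. Since $p'$ is an interior minimizer in (5), its gradient along this face is $\nabla W(r)$. Computing the Bregman divergence of each term of $Q_a$ gives
$$
Q_a(p)-Q_a(p')-\nabla W(r)^\top(p-p')=D(p\|p')-\gamma d+\gamma B^+\triangleq X .
$$
The Bellman equation and the convexity of $W$ give
$$
Q_a(p')\ge W(p')\ge W(r)+\nabla W(r)^\top(p'-r).
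$$
Hence $X\le Q_a(p)-W(r)-\nabla W(r)^\top(p-r)$. Averaging over the splitting yields
$$
\sum_jq_jX_j\le R+B(b\|r).
$$
Finally, $0\le B^+\le d\le\eta D(p\|p')$ by Lemma 1(b) and (2). It follows that
$$
\eta X\ge(1-\lambda)d+\lambda B^+\ge B^+,\qquad X\ge(1-\lambda)D(p\|p').
$$
These inequalities give (6) and (7), respectively. □

**Theorem 1.** *Let $r(\emptyset)$ be uniform. Consider any strategy, and let $R_t$ be the regret of its splitting at time $t$. For $t>\ell\ge0$,*
$$
\mathbb E\,D\big(\hat b_t\,\|\,\hat r(a_{t-\ell:t})\big)\le\frac1{1-\lambda}\Big(\eta^\ell\log n+\frac1\beta\sum_{j=0}^\ell\eta^j\,\mathbb ER_{t-j}\Big).
$$
*In particular, every strategy that attains the minimum in (3) at each step satisfies*
$$
I(s_t;z_{1:t}\mid a_{t-\ell:t})\le\frac{\eta^\ell\log n}{1-\lambda}.
$$

**Proof:** At time $t-\ell$ we have $B(b_{t-\ell}\|r(\emptyset))\le\log n$. Apply (6), conditionally on the history, at times $t-\ell,\dots,t-1$. Then apply (7) at time $t$. For the second claim, the conditional mutual information is the minimum of $\mathbb ED(\hat b_t\|f(a_{t-\ell:t}))$ over all belief-valued functions $f$. □

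For $\gamma<1$, every optimal strategy has zero regret almost surely, so the second bound applies to all of them. It does not depend on the task $C$ or on the price $\beta$.

## 5 Method of Action Windows

### 5.1 A Convex Program

Fix $\ell\ge1$, and let $\mathcal W$ be the set of action words of length at most $\ell$. Let $\sigma(w,a)$ be the word $wa$, with its first letter removed if its length exceeds $\ell$. The agent's window evolves by $w_1=\emptyset$ and $w_{t+1}=\sigma(w_t,a_t)$.

The decision variables are vectors $x_{w,a}\in\mathbb R_+^S$. The entry $x_{w,a}(s)$ represents the discounted frequency of window $w$, state $s$ and action $a$. Put $y_w=\sum_ax_{w,a}$. The program is
$$
\begin{aligned}
L_\ell=\min_{x\ge0}\quad&\Phi(x)\triangleq(1-\gamma)\beta H(b_1)+\sum_{w,a}\varphi_a(x_{w,a})\\
\text{s.t.}\quad&y_\emptyset=(1-\gamma)b_1,\qquad \sum_w|y_w|=1,\\
&y_w=\gamma\sum_{\sigma(v,a)=w}T_ax_{v,a}\qquad(w\ne\emptyset).
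\end{aligned}\tag{8}
$$
By (4), this is a convex relative-entropy program. It has at most $2nk^{\ell+1}$ variables, and it involves neither $V$ nor the reference filter.

A feasible $x$ defines a strategy $\pi_x$. The sensor emits $a$ with probability
$$
\pi_x(a|s,w)=x_{w,a}(s)/y_w(s),
$$
chosen arbitrarily when $y_w(s)=0$, and the controller takes action $a$. When $\gamma=1$, we run $\pi_x$ in steady state: the pair $(w_1,s_1)$ has law $y$, and $w_1$ is known to the agent. Define
$$
U(x)=\sum_{w,a}C_a^\top x_{w,a}+\beta\Big[\sum_wH(y_w)-\sum_{w,a}H(x_{w,a})\Big].
$$

**Lemma 3.** *Every feasible $x$ satisfies $L_\ell\le J^*\le J(\pi_x)\le U(x)$.*

**Proof:** See Appendix A. □

A nonempty word shorter than $\ell$ has only one predecessor $(v,a)$. Consequently,
$$
U(x)-\Phi(x)=\beta\sum_{|w|=\ell}\Big[H(y_w)-\gamma\sum_{\sigma(v,a)=w}H(T_ax_{v,a})\Big].\tag{9}
$$
Thus (8) refunds the agent for the information it loses when an action leaves the window. The refund makes the program convex, but an optimizer can exploit it. The next theorem bounds how much.

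### 5.2 Approximation of the Optimal Cost

**Theorem 2.** *Let*
$$
h_\ell=\min\{\log n,\ (\ell+1)\log k\},\qquad\theta_\ell=\frac{\beta h_\ell\,\lambda^\ell}{1-\lambda^\ell}.
$$
*Then*
$$
0\le J^*-L_\ell\le(1-\lambda)\theta_\ell\le\beta h_\ell\lambda^\ell.\tag{10}
$$
*Moreover, if $x$ is feasible and $\Phi(x)\le L_\ell+\delta$, then*
$$
J(\pi_x)\le U(x)\le J^*+\frac{\theta_\ell}{1-\lambda}+\frac{\delta}{(1-\lambda)^2}.\tag{11}
$$

**Proof:** Fix a feasible $x$. After normalization, the nonzero vectors $x_{w,a}$, $a\in A$, form a splitting of $y_w$. Define the total regret and the total gain from merging histories by
$$
R=\sum_w\Big[\sum_aQ_a(x_{w,a})-W(y_w)\Big],
$$
$$
G=\sum_{|w|=\ell}\Big[\gamma\sum_{\sigma(v,a)=w}W(T_ax_{v,a})-W(y_w)\Big].
$$
Every bracket in $R$ is nonnegative. The bracket in $G$ vanishes for $1\le|w|<\ell$. Substituting $\varphi_a(x)=Q_a(x)-\gamma W(T_ax)+g|x|$ into $\Phi$ and using the constraints gives
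$$
\zeta\triangleq\Phi(x)-J^*=R-G.\tag{12}
$$

Start the reference filter from $r(\emptyset)=\sum_wy_w$. Let $w^{[j]}$ denote the last $j$ letters of $w$, and set
$$
E_j=\sum_{|w|\ge j}B\big(y_w\,\|\,r(w^{[j]})\big)\ge0,\qquad0\le j\le\ell.
$$
For $j<\ell$, the word $w=\sigma(v,a)$ has length at least $j+1$ exactly when $|v|\ge j$. In that case $w^{[j+1]}=v^{[j]}a$. Since $F_a$ preserves supports, induction on $j$ gives $y_w\ll r(w^{[j]})$, so $E_j$ is well defined.

The function $B(\cdot\|r)$ differs from $W$ by a linear function. The flow constraints and (6) therefore give
$$
E_{j+1}=\gamma\sum_{|v|\ge j,\ a}B\big(T_ax_{v,a}\,\|\,r(v^{[j]}a)\big)-G\le\lambda(E_j+R)-G.\tag{13}
$$
Also $E_0\le\sum_wD(y_w\|r(\emptyset))$. This sum is the mutual information between state and window under $y$. Since $|\mathcal W|\le k^{\ell+1}$, we get $E_0\le h_\ell$.

Put $Z_j=E_j+R-\zeta/(1-\lambda)$. By (12) and (13), $Z_{j+1}\le\lambda Z_j$. Furthermore,
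$$
Z_0\le h_\ell+Z_\ell\le h_\ell+\lambda^\ell Z_0 .
$$
It follows that
$$
0\le E_j+R\le\frac{\lambda^jh_\ell}{1-\lambda^\ell}+\frac\zeta{1-\lambda},\qquad0\le j\le\ell.\tag{14}
$$
Taking $j=\ell$ gives $\zeta\ge-(1-\lambda)\theta_\ell$ for every feasible $x$. Together with Lemma 3, this proves (10).

For (11), the bracket in (9) equals
$$
\gamma\sum_{\sigma(v,a)=w}D(T_ax_{v,a}\|r(w))-D(y_w\|r(w)).
$$
Drop the last term, and then apply (2) and (7):
$$
U(x)-\Phi(x)\le\lambda\sum_{|v|\ge\ell-1,\ a}D\big(x_{v,a}\,\|\,\hat r(v^{[\ell-1]}a)\big)\le\frac{\lambda(E_{\ell-1}+R)}{1-\lambda}.
$$
By (14) with $j=\ell-1$,
$$
U(x)-J^*\le\frac{\theta_\ell}{1-\lambda}+\zeta\,\frac{1-\lambda+\lambda^2}{(1-\lambda)^2}.
$$
Since $\zeta\le\delta$ and $0<1-\lambda+\lambda^2\le1$, we obtain (11). □

**Corollary 1.** *Let*
$$
\kappa=\frac{\log k}{\log(1/\lambda)},\qquad K=\Big(1+\frac{2\beta\log n}{(1-\lambda)\epsilon}\Big)^{\kappa}.
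$$
*For rational data, one can compute $J^*$ within $\epsilon$, together with an $\epsilon$-optimal strategy, in time polynomial in the input length, $\log(1/\epsilon)$ and $K$.*

**Proof:** Take the least $\ell$ with $\lambda^{-\ell}\ge1+2\beta\log n/((1-\lambda)\epsilon)$. Then $k^\ell\le kK$ and $\theta_\ell\le(1-\lambda)\epsilon/2$. Program (8) minimizes a bounded, efficiently evaluable convex function over a rational polytope. The ellipsoid method (Grötschel et al., 1988) finds a feasible point with $\delta=(1-\lambda)^2\epsilon/2$ in the stated time. Return $U(x)$ and $\pi_x$. □

For fixed $k$ and $\eta<1$, this is a fully polynomial scheme whose exponent is bounded independently of $n$ and $\gamma$. The quantity $U$ is the stationary form of the nonconvex window cost of Tanaka et al. (2022). Since $U\ge J^*$ everywhere, (11) also shows that (8) finds an approximate global minimizer of that cost.

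Theorem 2 also applies to source coding. Suppose that $T$ does not depend on the action and that $b_1$ is stationary. Fix a budget $c>c_{\min}\triangleq\sum_sb_1(s)\min_aC(s,a)$. The nonanticipative rate-distortion function $\mathcal R(c)$ is the limit, over long horizons, of the least information per step subject to average cost at most $c$.

**Corollary 2.** *In this setting, let $\eta<1$. Let $\mathcal R_\ell(c)$ be the minimum of $\sum_{w,a}[H(Tx_{w,a})-H(x_{w,a})]$, subject to the constraints of (8) with $\gamma=1$ and to $\sum_{w,a}C_a^\top x_{w,a}\le c$. Then*
$$
\mathcal R_\ell(c)\le\mathcal R(c)\le\mathcal R_\ell(c)+h_\ell\,\eta^\ell .
$$

**Proof:** See Appendix B. □

Geometric convergence also holds for sparse dynamics, such as a connected grid on which the agent may always stay in place or slip to a neighbor. The rate then depends on the instance.

**Proposition 1.** *In place of Assumption 1, suppose that $T_a\ge\underline T$ entrywise for every $a$, where $\underline T$ is nonnegative and irreducible with positive diagonal. Then there is $\eta_0<1$, independent of $\gamma\in(0,1]$, such that Theorems 1 and 2 hold with $\eta_0$ in place of $\eta$ and $\log n$ in place of $h_\ell$.*

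**Proof:** See Appendix B. □

### 5.3 Invariant Finite Belief Sets Revisited

Let $\hat{\mathcal B}\subset\Delta(S)$ be finite and contain the vertices. The method of Hibbard et al. solves (3) with all posteriors restricted to $\hat{\mathcal B}$. Denote the resulting value at $b_1$ by $\tilde V(b_1)$.

The strategy $\pi_x$ has finite memory, but its Bayesian posteriors may take infinitely many values. A rare extra observation restores exact invariance.

**Theorem 3.** *Let $\gamma<1$, $\eta<1$ and $0<\epsilon\le\beta$. Put $\kappa_0=\log k/\log(1/\eta)$. There is a set $\hat{\mathcal B}$, constructed explicitly from a solution of (8), such that $(1-\gamma)\tilde V(b_1)\le J^*+\epsilon$ and*
$$
|\hat{\mathcal B}|\le2nk^5\Big(\frac{\beta n}{(1-\eta)\epsilon}\Big)^{O(\kappa_0)}.
$$
*The implied constant is absolute.*

**Proof:** Choose $\ell$ and $x$ by Corollary 1, so that $U(x)\le J^*+\epsilon/2$. Set
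$$
\xi=\frac{\epsilon^2}{16\beta^2n},\qquad\tau=\frac\xi{2n},\qquad m=1+\Big\lceil\frac{\log(32n\xi^{-3}\log n)}{\log(1/\eta)}\Big\rceil .
$$
Run $\pi_x$ in blocks of $m$ steps. Suppose that a block starts with window $w$ and produces actions $u\in A^m$. Let $f=f(w,u)$ be the final posterior of the ordinary Bayes filter for these actions, started from the uniform prior. Obtain $\tilde f$ by deleting the entries of $f$ below $\tau$ and renormalizing.

Let $p$ be the true posterior after the last action signal of the block, and put
$$
\alpha=\min_{s:\tilde f(s)>0}p(s)/\tilde f(s)\le1 .
$$
At this step the sensor emits an extra symbol $o$. In state $s$, it emits $o=\star$ with probability $\alpha\tilde f(s)/p(s)$, and otherwise emits $o=s$. The posterior is then $\tilde f$ with probability $\alpha$, and a vertex otherwise. The extra symbols do not affect the actions.

*Cost.* Within a block, the true filter and the filter defining $f$ use the same kernels. A Bayes update does not increase their expected divergence, by the chain rule. A prediction contracts it by $\eta$. Hence
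$$
\mathbb ED(p\|f)\le\eta^{m-1}\log n\le\xi^3/(32n).
$$
Since $(\sqrt{p(s)}-\sqrt{f(s)})^2\le D(p\|f)$, every retained entry satisfies $p(s)/f(s)\ge1-2\sqrt{D(p\|f)/\tau}$. The deleted mass is at most $n\tau$. By Jensen's inequality,
$$
\Pr(o\ne\star)\le n\tau+2\sqrt{\mathbb ED(p\|f)/\tau}\le\xi .
$$
Therefore $H(o)\le\xi(1+\log(n/\xi))\le2\sqrt{n\xi}=\epsilon/(2\beta)$.

The bound (16) in the proof of Lemma 3 remains valid when the history contains the extra symbols. So the modified strategy costs at most $U(x)+\epsilon/2$.

*Size.* Let $\hat{\mathcal B}$ consist of the vertices and all posteriors of this strategy. Iterating the restricted Bellman inequality shows that $(1-\gamma)\tilde V(b_1)$ is at most the cost of the strategy.

Apart from the first block, the prior and window at the start of a block are determined either by the previous pair $(w,u)$, or by a revealed state and a window. There are at most
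$$
1+|\mathcal W|(k^m+n)\le2nk^{\ell+m}
$$
such starting points. Each contributes at most $k^m$ posteriors, counting the one that precedes the block and those of its first $m-1$ steps. Thus $|\hat{\mathcal B}|\le2nk^{\ell+2m}$. Substituting $\ell$ and $m$ gives the claim. □

## 6 Examples: Limits of the Method

The first example shows that the rate $\lambda^\ell$ in (10) is sharp. Let $\gamma<1$, $k\ge3$, $C=0$ and $S=A\cup\{\text{start},\dagger\}$. From the start state, action $a$ leads to state $a$ with probability $\eta$. State $a$ then persists with probability $\eta$ at each step. All remaining probability goes to the absorbing state $\dagger$. Here $\rho=\eta$ and $J^*=0$.

Fix an action $0$. Let $x$ be the frequencies of the blind strategy that first plays uniformly on $A\setminus\{0\}$ and thereafter plays $0$. Then $U(x)=0$. The window $0^\ell$ receives, among others, the $k-1$ vectors
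$$
\frac{(1-\gamma)\gamma^{\ell+1}}{k-1}\big(\eta^{\ell+1}\mathbf e_a+(1-\eta^{\ell+1})\mathbf e_\dagger\big),\qquad a\ne0,
$$
where $\mathbf e_s$ is the point mass at $s$. By (9) and the superadditivity of $H$,
$$
J^*-L_\ell\ge\beta(1-\gamma)\lambda^{\ell+1}\log(n-3)\qquad\text{for every }\ell\ge1.
$$

The second example shows that no algorithm can avoid an exponent of order $\kappa$. The exponential time hypothesis (Impagliazzo and Paturi, 2001) states that, for some $c_0>0$, 3-SAT on $N$ variables cannot be decided in time $2^{c_0N}\operatorname{poly}(N)$.

**Theorem 4.** *Assume this hypothesis. Fix a power of two $k\ge2$ and rational $\gamma,\eta\in(0,1)$. Consider instances with $\rho\le\eta$, $\beta=1$ and costs in $\{0,1\}$. No algorithm computes $J^*$ within $\epsilon$ on these instances in time $\operatorname{poly}(\text{input length})\cdot\epsilon^{-c_0\kappa}$.*

**Proof:** Take a formula with $N$ variables and $M$ clauses, and let $m=\lceil N/\log_2k\rceil$. Each of the first $m$ actions assigns $\log_2k$ variables. The state records the step, a uniformly chosen clause $i$, and whether that clause has been satisfied so far. Each transition independently goes to a cost-free absorbing state with probability $1-\eta$. At time $m+1$, a surviving unsatisfied clause costs $1$, and the process is then absorbed.

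If the formula is satisfiable, then $J^*=0$.

Otherwise, fix a strategy, and let a subscript $*$ denote conditioning on survival to time $m+1$. Survival to time $t$ is a function of $s_t$, and later absorptions are independent of the past. Hence, for $t\le m$,
$$
I(s_t;z_t|z_{1:t-1})\ge\eta^{t-1}I_*(i;z_t|z_{1:t-1}).
$$
Therefore
$$
J\ge(1-\gamma)\lambda^m\big[I_*(i;z_{1:m})+\Pr{}_{\!*}(i\text{ is violated})\big].
$$
If $i$ were independent of $z_{1:m}$, it would be violated with probability at least $1/M$. The Gibbs variational inequality thus bounds the bracket below by
$$
-\log\big(1-(1-e^{-1})/M\big)\ge1/(2M).
$$
Accuracy $\epsilon=(1-\gamma)\lambda^m/(6M)$ therefore decides satisfiability. Since $\lambda^{-\kappa}=k$, we have $\epsilon^{-c_0\kappa}\le2^{c_0N}\operatorname{poly}(N)$, which contradicts the hypothesis. □

## 7 Conclusion and Future Work

We showed that an optimally sensing agent forgets at the mixing rate of its environment, although its sensor depends on its belief. As a result, finite-state SPADE is solved to geometric accuracy by a convex program over short action windows. The program gives two-sided bounds, a finite-memory strategy, and an invariant finite belief set of polynomial size.

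Some mixing is needed for our geometric bounds to be uniform in $\gamma$. Models with several absorbing states, including the rover example of Hibbard et al., have $\eta=1$. For them, (10) gives the rate $\gamma^\ell$, and only $\beta\log n/\ell$ uniformly in $\gamma$. It remains open whether convergence is geometric for every irreducible aperiodic source, without the positive diagonal required in Proposition 1. It is also open whether (8) can be solved in time nearly linear in the number of windows.

## Appendix A. Proofs of Lemmas 1 and 3

**Proof of Lemma 1:** First let $\gamma<1$. The right side of (3), read as an infimum, is a contraction on bounded functions. Its fixed point $V$ is the uniform limit of the iterates started at zero. We show that each iteration preserves the properties in (a).

*Concavity.* Fix a kernel $\mathcal P(z|s)$ and an action for each observation. Mutual information is concave in $b$. The unnormalized posteriors are linear in $b$, and the homogeneous extension of a concave function is concave. So the right side of (3) is an infimum of concave functions.

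*Lipschitz bound.* Suppose that $\mathsf d:S\times S\to[0,\Lambda]$ vanishes on the diagonal. Suppose also that, for all $a$ and $s\ne s'$, some coupling of $T(\cdot|a,s)$ and $T(\cdot|a,s')$ satisfies
$$
\bar C+\gamma\,\mathbb E\,\mathsf d\le\mathsf d(s,s').\tag{15}
$$
By maximal coupling, $\mathsf d=\Lambda\mathbf 1\{s\ne s'\}$ with $\Lambda=\bar C/(1-\gamma\rho)$ qualifies. Let $\mathsf d(b,b')$ be the optimal transport cost, which is at most $\Lambda\|b-b'\|_{\rm TV}$.

Assume that the current iterate satisfies $V(b')-V(b)\le\mathsf d(b,b')$ for all pairs. Let $\Pi$ be a stochastic matrix that transports $b$ optimally to $b'$. A splitting $(q_j,p_j,a_j)$ of $b$ gives the splitting $(q_j,\Pi p_j,a_j)$ of $b'$. Its information cost is no larger, by data processing. By (15), the remaining part of its $j$th term increases by at most
$$
\sum_{s,s'}p_j(s)\Pi(s'|s)\mathsf d(s,s').
$$
These increases average to $\mathsf d(b,b')$, so the next iterate obeys the same bound.

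*The case $\gamma=1$.* The discounted functions $V_\gamma$ have a common Lipschitz constant, and $0\le(1-\gamma)V_\gamma\le\bar C$. Along a sequence $\gamma\uparrow1$, the functions $V_\gamma-V_\gamma(b_1)$ converge uniformly to some $V$, and $(1-\gamma)V_\gamma(b_1)$ converges to some $g$. This pair satisfies (3) and (a).

*Convexity and optimality.* The function $W$ is convex, because splittings of two priors combine into a splitting of their mixture. Hence each $Q_a$ is convex and continuous. Merging posteriors with equal actions gives
$$
W(b)=\min\Big\{\sum_aQ_a(x_a):x_a\ge0,\ \sum_ax_a=b\Big\},
$$
where the minimum is attained by compactness. Telescoping (3) shows that the cost of any strategy is $(1-\gamma)V(b_1)+g$ plus its discounted or long-run average regret. This identifies $J^*$.

*The divergence.* On the face $\Delta(\operatorname{supp}r)$, let $u$ be a subgradient of $W$ at $r$, and let $v$ be a supergradient of $V$ at $r$. For $b$ in this face,
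$$
u^\top(b-r)\le W(b)-W(r)\le(v-\nabla H(r))^\top(b-r)+D(b\|r).
$$
The last term is of second order at $r$, and $r$ is interior to the face. So the two linear forms agree along the face. This proves both differentiability and $0\le B\le D$. □

**Proof of Lemma 3:** Let $\gamma<1$. Take an optimal strategy, and set
$$
x_{w,a}=(1-\gamma)\sum_t\gamma^{t-1}\mathbb E\big[\hat b_t\mathbf 1\{w_t=w,\ a_t=a\}\big].
$$
This $x$ is feasible. The information at time $t$ is $\mathbb E[H(b_t)-H(\hat b_t)]$, so
$$
J^*=(1-\gamma)\Big[H(b_1)+\sum_t\gamma^{t-1}\mathbb E\varphi_{a_t}(\hat b_t)\Big]\ge\Phi(x)
$$
by subadditivity. For $\gamma=1$, use time averages and pass to a limit point. The boundary terms vanish, and $\Phi$ is continuous. Hence $L_\ell\le J^*$.

Now fix any feasible $x$. Under $\pi_x$, the pair $(w_t,s_t)$ is a Markov chain. The constraints say that $y$ is its discounted occupation measure if $\gamma<1$, and a stationary law if $\gamma=1$. In both cases the frequencies of $(w_t,s_t,a_t)$ are $x$.

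Put $q(a|w)=|x_{w,a}|/|y_w|$. Since $w_t$ is determined by the past observations,
$$
I(s_t;a_t|z_{1:t-1})\le\mathbb E\log\frac{\pi_x(a_t|s_t,w_t)}{q(a_t|w_t)}.\tag{16}
$$
The discounted or long-run average of the right side is $\sum_wH(y_w)-\sum_{w,a}H(x_{w,a})$. Thus $J(\pi_x)\le U(x)$.

Finally, $J^*\le J(\pi_x)$. For $\gamma=1$, this uses the fact that $J^*=g$ does not depend on the initial law. □

## Appendix B. Proofs of Corollary 2 and Proposition 1

**Proof of Corollary 2:** For $\mu\ge0$, let $\psi_N(\mu)$ be the least average of information plus $\mu$ times cost over $N$ steps. Strategies can be mixed by an uninformative initial signal. The $N$-step rate-distortion function is therefore convex, and equals $\sup_{\mu\ge0}[\psi_N(\mu)-\mu c]$.

We have $\psi_N(0)=0$ and $\psi_N(\mu)\le\log n+\mu c_{\min}$. So the supremum may be restricted to $\mu\le\log n/(c-c_{\min})$.

The functions $\psi_N$ are $\bar C$-Lipschitz. By (3), they converge for $\mu>0$ to $\mu J^*$, evaluated at $\beta=1/\mu$ and $\gamma=1$. The convergence is therefore uniform on bounded intervals, and
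$$
\mathcal R(c)=\sup_{\mu>0}\mu(J^*-c).
$$
The minimax theorem on the compact feasible set of (8) gives $\mathcal R_\ell(c)=\sup_{\mu>0}\mu(L_\ell-c)$. By (10), $0\le\mu(J^*-L_\ell)\le h_\ell\eta^\ell$ for every $\mu>0$. □

**Proof of Proposition 1:** Let $t_0$ be the least positive entry of $\underline T$. Any two states are joined by a path of length exactly $n$ in the graph of $\underline T$.

Run two copies of the chain with common, adaptively chosen actions, moving independently until they meet. They meet within $n$ steps with probability at least $t_0^{2n}$. Let $\mathsf d(s,s')$ be $\bar C$ times the largest expected meeting time. It satisfies (15) for every $\gamma\le1$, with $\Lambda=\bar Cnt_0^{-2n}$. So Lemma 1 holds with Lipschitz constant $\Lambda$.

Start the reference filter from the uniform law. In the proof of Theorem 2, this gives $E_0\le\log n$. All reference beliefs now have full support. The first-order condition for $p'=F_a(r)$ is
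$$
\log p'-\log r=\nabla V(r)-C_a-\gamma T_a^\top\nabla V(T_ap')+\text{constant}.
$$
The entries of the right side differ by at most $2\Lambda+\bar C$. Hence $p'\ge\nu r$, where $\nu=e^{-2\Lambda-\bar C}$.

Consequently, every entry of every reference posterior is at least
$$
m_0=\nu(\nu t_0)^n/n.
$$
For priors after at most $n$ steps, follow self-loops from the uniform start. For later priors, follow a path from a state that had mass at least $1/n$ exactly $n$ steps earlier.

Fix such a reference posterior $p'$ and any belief $p$. Put $f=p/p'$ and $\bar f=T_ap/T_ap'$, entrywise, and let $\omega=\max\sqrt f-\min\sqrt f$. The inequality $u\log(u/v)-u+v\ge(\sqrt u-\sqrt v)^2$ gives
$$
D(p\|p')-D(T_ap\|T_ap')\ge\sum_{s,s'}p'(s)T(s'|a,s)\Big(\sqrt{f(s)}-\sqrt{\bar f(s')}\Big)^2\ge\frac{m_0t_0\,\omega^2}{2n}.
$$
For the last step, the bipartite graph of $\underline T$ is connected. Apply the Cauchy–Schwarz inequality along a simple path, of at most $2n$ edges, between the extremes of $f$.

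On the other hand, $f\le1/m_0$, so
$$
D(p\|p')\le\sum_sp'(s)(f(s)-1)^2\le4\omega^2/m_0 .
$$
Thus (2) holds with $\eta_0=1-m_0^2t_0/(8n)$ whenever its second argument is a reference posterior. The proofs of Lemma 2 and Theorems 1 and 2 use (2) only in that case. □
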